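\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Us}{\mathbb{U}}
\newcommand{\ST}{\mathbb{S}_T}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Alg}{\mathcal{A}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\textbf{The Shape of the Noise Set Decides Whether Set-Membership Identification of Bilinear Systems Needs Stability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when set-membership estimation identifies bilinear systems from one trajectory without a stability assumption. For noise with a density bounded below on a symmetric convex set, the feasible parameter set converges for every system if and only if the noise set has no \emph{belt}, a certain cylindrical piece. Ellipsoids have none, while every polytope of dimension $n\ge2$ has one. Without a belt, error $\epsilon$ and confidence $1-\eta$ are reached with the optimal $\mathcal O(\log(1/\eta)/\epsilon)$ samples, uniformly over bounded sets of systems and however fast the state grows. With a belt, $\mathcal O(1/\epsilon)$ samples still suffice for every system outside a proper algebraic subset, and for every system whose mean-square spectral radius is below $4^{1/\lfloor n/2\rfloor}$. For box noise this threshold is sharp.
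\end{abstract}

\section{Introduction}
An unstable plant often has to be identified before it can be stabilized. It is therefore important to know which stability assumptions an identification method needs, and which ones only serve its analysis.

For least squares on linear systems, the answer is largely known. Finite-sample guarantees hold for marginally stable systems \cite{simchowitz} and for regular explosive systems \cite{faradonbeh,sarkar}. The estimator can be inconsistent when an explosive eigenvalue has two independent eigenvectors \cite{phillips,sarkar}. Overcoming this inconsistency from a single trajectory is listed as an open problem in \cite{braendle}.

Under bounded noise, set-membership estimation (SME) \cite{bai} returns all parameters that the data have not falsified. This is the uncertainty set used in robust adaptive control. For box noise and bounded regressors, its diameter falls below $\epsilon$ after $\widetilde{\mathcal O}(1/\epsilon)$ samples \cite{li}, which is optimal up to logarithms \cite{zeng}. Xu and Li \cite{xu} treat general convex noise sets, again with bounded regressors. For the Euclidean ball in $\R^n$, their bound is $\widetilde{\mathcal O}(\epsilon^{-(n+1)/2})$. The results for analytic systems in \cite{musavi} assume local input-to-state stability. SME has also been put forward as a consistent estimator for the explosive systems on which least squares fails \cite{hespanhol}; see also the discussion in \cite{zeng}.

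For bilinear systems, the closest work is that of Yi, Lu and Yu \cite{yi}. They prove $\widetilde{\mathcal O}(1/\epsilon)$ sample complexity for box noise under the marginal mean-square stability condition $\rho(\tilde A)\le1$, which was used for least squares in \cite{sattar}. Their proof covers the error directions by a net whose resolution is inversely proportional to the largest regressor. When the state grows exponentially, this net has $e^{\Omega(T)}$ points and the bound no longer gives convergence.

In this paper, we show that the need for stability is decided by the shape of the noise set. Theorem~\ref{thm:main} characterizes the noise sets for which the unmodified feasible set converges for \emph{every} bilinear system. They include all strictly convex sets, and for all of them the sample complexity is $\mathcal O(\log(1/\eta)/\epsilon)$. For the remaining sets, including the box, Theorem~\ref{thm:any} gives $\mathcal O(1/\epsilon)$ sample complexity for generic systems of any growth rate, and for all systems with $\rho(\tilde A)<4^{1/\lfloor n/2\rfloor}$. Theorem~\ref{thm:sharp} shows that this constant cannot be increased. The main tool is a sign flip of the noise inside a time window that leaves the rest of the trajectory unchanged. It requires no bound on the regressors. Unlike those of \cite{yi}, our constants come from compactness and are not explicit. Section~\ref{sec:examples} shows that they cannot be polynomial in the dimension.

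\section{Problem Setup}
We describe the model and the estimator, and then state the assumptions and the geometric notions used in the analysis.

\subsection{Bilinear Dynamical System Model}
Let $n\ge1$ and $m\ge0$. Starting from an arbitrary deterministic $x_0\in\R^n$, the state evolves as
\begin{align}
x_{t+1}=M(u_t)x_t+w_t,\qquad M(u):=A+\sum\nolimits_{i=1}^m u[i]B_i .\label{eq:system}
\end{align}
The case $m=0$ is that of autonomous linear systems. With $\Theta_\star:=[A,B_1,\dots,B_m]$ and $z_t:=[x_t^\top,(u_t\otimes x_t)^\top]^\top$, the model reads $x_{t+1}=\Theta_\star z_t+w_t$. It has $d:=n^2(m+1)$ unknowns. For a parameter error $\gamma=[\gamma_0,\dots,\gamma_m]$, put $\gamma(u):=\gamma_0+\sum_i u[i]\gamma_i$, so that $\gamma z_t=\gamma(u_t)x_t$.

We write $M_t:=M(u_t)$ and $\Phi_{t,s}:=M_{t-1}\cdots M_s$, with $\Phi_{s,s}=I$. Let $\Alg$ be the matrix algebra generated by $I,A,B_1,\dots,B_m$. A subspace $V\subseteq\R^n$ is \emph{invariant} if $\Alg V\subseteq V$.

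\subsection{Set-membership Identification}
Given the noise set $\W$, SME returns the feasible set
\begin{align*}
\ST:=\{\Theta:\ x_{t+1}-\Theta z_t\in\W\ \text{ for } 0\le t<T\}.
\end{align*}
This set is convex, contains $\Theta_\star$ and decreases with $T$. Its diameter is measured in the Frobenius norm. By convexity,
\begin{align}
\diam(\ST)>\epsilon\quad\Longrightarrow\quad \Theta_\star+\tfrac{\epsilon}{2}\gamma\in\ST\ \text{ for some $\gamma$ with }\|\gamma\|_F=1.\label{eq:ray}
\end{align}

\subsection{Assumptions and Definitions}
The following two assumptions hold throughout.

\begin{assumption}[Input process]\label{ass:input}
The inputs $u_t\in\R^m$ are i.i.d., bounded and independent of the noise, and their covariance is positive definite. Their support is denoted by $\Us$.
\end{assumption}

\begin{assumption}[Bounded noise model]\label{ass:noise}
The set $\W=-\W$ is compact and convex with nonempty interior. The noises $w_t\in\W$ are i.i.d., and there is $p_w>0$ with $\Prob(w_t\in E)\ge p_w\vol(E)/\vol(\W)$ for all Borel $E\subseteq\W$.
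\end{assumption}

Assumption~\ref{ass:noise} covers uniform and truncated Gaussian noise, and the law need not be symmetric or centered. For the box, it neither implies nor follows from the log-concavity and boundary-mass conditions of \cite{yi}. On an enlarged probability space, we may suppose that each time is \emph{marked} independently with probability $p_w$, and that the noise at a marked time is uniform on $\W$. We take this space to be complete, so that events defined by quantifying over Borel families are measurable.

Let $|\cdot|$ be the norm with unit ball $\W$, let $|\cdot|_*$ be its dual, and let $\|\cdot\|$ be the induced operator norm. Note that
\begin{align}
\Theta_\star+\gamma\in\ST\quad\Longrightarrow\quad|\gamma z_t|\le2\ \text{ for all }t<T.\label{eq:two}
\end{align}
A vector $w\ne0$ is \emph{smooth} if the norm is differentiable at $w$. Its gradient $\nu(w)$ then satisfies $|\nu(w)|_*=1$ and $\nu(w)^\top w=|w|$. Almost every vector is smooth, and $\nu$ is continuous on the smooth vectors \cite[Thm.~25.5]{rockafellar}. The gradients span $\R^n$, since $\nu(w)^\top e\to|e|$ as $w\to e$.

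\begin{definition}[Belt]
The set $\W$ has a \emph{belt} if there are $b\in(0,1]$ and a matrix $P=P^2$, different from $0$ and $I$, such that
\begin{align}
P\W+b(I-P)\W\subseteq\W.\label{eq:belt}
\end{align}
\end{definition}

In words, $\W$ contains a short cylinder over one of its own shadows. A unit vector in the range of $P$ is then not an extreme point of $\W$. Hence strictly convex sets, such as ellipsoids and $\ell_p$ balls with $1<p<\infty$, have no belt. Every polytope with $n\ge2$ has one: take $P=\xi\ell^\top$, where $\xi$ lies in the relative interior of a facet $\{w\in\W:\ell^\top w=1\}$.

A sequence $y_t$ is \emph{subexponential} if $\limsup_t t^{-1}\log\|y_t\|_2\le0$. We use the multiplicative ergodic theorem in the following form \cite{ruelle}. Let $\Phi_t$ be the products of bounded i.i.d.\ square matrices, possibly singular. Almost surely, $(\Phi_t^\top\Phi_t)^{1/2t}$ converges to a matrix with deterministic eigenvalues $e^{\chi_1}\ge e^{\chi_2}\ge\cdots$. Moreover, $\Phi_ty$ is subexponential for all $y$ in the \emph{slow subspace}, the sum of the eigenspaces of the limit with eigenvalue at most $1$.

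From now on, $\chi_1\ge\dots\ge\chi_n$ are the Lyapunov exponents of $\Phi_{t,0}$, and $h:=\sum_i\max\{\chi_i,0\}$. The augmented matrix of \cite{yi} is $\tilde A=\mathbb E[M_0\otimes M_0]$. Since $\mathbb E\|\Phi_{t,0}\|_F^2=\mathrm{vec}(I)^\top\tilde A^t\,\mathrm{vec}(I)$, Jensen's inequality gives
\begin{align}
\chi_1\le\tfrac12\log\rho(\tilde A).\label{eq:jensen}
\end{align}

The last definition takes the place of persistent excitation.

\begin{definition}[Exposed and hidden directions]
A \emph{loop} of a system is a finite trajectory $\bar y_{k+1}=M(\bar u_k)\bar y_k+\bar w_k$, $0\le k<L$, with $\bar u_k\in\Us$, $\bar w_k\in\R^n$ and $\bar y_0=\bar y_L=0$. A direction $\gamma$ is \emph{exposed} if there are a loop and an index $p$ such that $\bar w_p$ is smooth, $|\bar w_p|>|\bar w_k|$ for all $k\ne p$, and
\begin{align}
\nu(\bar w_p)^\top\gamma(\bar u_p)\bar y_p<0.\label{eq:exposed}
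\end{align}
Otherwise $\gamma$ is \emph{hidden}.
\end{definition}

\section{Finite Sample Analysis}
We say that a pair $(\bar\Theta,\bar\gamma)$ is \emph{eliminated} if there are $r,c,C>0$ such that
\begin{align}
\Prob\big(\exists\gamma:\ \|\gamma-\bar\gamma\|_F<r,\ \Theta_\star+\epsilon\gamma\in\ST\big)\le Ce^{-c\epsilon T}\label{eq:elim}
\end{align}
whenever $\|\Theta_\star-\bar\Theta\|_F<r$, for all $x_0$, all $\epsilon\in(0,1]$ and all $T\ge1$.

Our first lemma eliminates exposed directions regardless of the size of the state. Its last step is the counting argument of Wendel and Cover \cite{wendel,cover}. Sign symmetries are used in a different way to build confidence regions in \cite{csaji}.

\begin{lemma}[Elimination of exposed directions]\label{lem:exposed}
If $\bar\gamma$ is exposed for the system $\bar\Theta$, then $(\bar\Theta,\bar\gamma)$ is eliminated.
\end{lemma}

\begin{proof}
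Scale the loop so that $|\bar w_p|=1$. Append a step with zero noise, so that $p\le L-2$ and $\bar y_{L-1}=\bar w_{L-1}=0$. Let $-2a$ be the left side of \eqref{eq:exposed} for $\bar\gamma$.

Cut the trajectory into $\lfloor T/L\rfloor$ blocks, and number the times inside a block from $0$. The state at time $k$ of a block is $\zeta_k+y_k$. Here $\zeta_k$ is the noise-free response to the state at the start of the block, while $y_0=0$ and $y_{k+1}=M_ky_k+w_k$. Define a map $J$ that fixes the inputs and acts on the noise by
\begin{align*}
w_k\mapsto-w_k\quad(k\le L-2),\qquad w_{L-1}\mapsto w_{L-1}+2M_{L-1}y_{L-1}.
\end{align*}
It negates $y_1,\dots,y_{L-1}$ and fixes $y_L$. For fixed inputs it is a linear involution, so it preserves volume.

Let $\Omega$ be the set of $(u_k,w_k)_{k<L}$ whose entries lie within $r$ of those of the loop, with $w_p$ smooth and $1-a\epsilon/2\le|w_p|\le1$. By continuity, we can choose $r>0$, independent of $\epsilon$, such that for all $\Theta_\star$ and $\gamma$ within $r$ of $\bar\Theta$ and $\bar\gamma$:
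\begin{itemize}
\item $\Omega$ and $J\Omega$ are disjoint, and all their noise entries lie in $\W$;
\item $\nu(w_p)^\top\gamma(u_p)y_p\le-a$ on $\Omega$.
\end{itemize}
Call a block \emph{active} if all its times are marked and its data lie in $\Omega\cup J\Omega$. In polar coordinates, the allowed values of $w_p$ have volume at least a constant times $\epsilon$. Hence the blocks are active independently, with a probability $q\ge c_1\epsilon$, where $c_1>0$ does not depend on $\epsilon$, $\Theta_\star$ or $x_0$.

Give an active block $j$ the sign $\sigma_j=1$ if its data lie in $\Omega$, and $\sigma_j=-1$ otherwise. Its \emph{representative} is the point of its $J$-orbit that lies in $\Omega$. Let the $\sigma$-algebra $\mathcal G$ record the inputs, the marks, the set of active blocks, their representatives, and the noise in the inactive blocks. Since $J$ preserves volume, the signs are independent and fair given $\mathcal G$. Since $J$ fixes $y_L$, the state at the start of every block is $\mathcal G$-measurable.

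In an active block $j$, let $w_p$ and $y_p$ now refer to the representative, and put $\nu=\nu(w_p)$. The actual noise and state are $\sigma_jw_p$ and $\zeta_p+\sigma_jy_p$. The linear functional $\ell_j(\gamma):=\nu^\top\gamma(u_p)\zeta_p$ is $\mathcal G$-measurable. If $\gamma$ is as in \eqref{eq:elim}, then
\begin{align*}
1\ \ge\ \sigma_j\nu^\top\big(\sigma_jw_p-\epsilon\gamma(u_p)(\zeta_p+\sigma_jy_p)\big)\ \ge\ 1+\frac{a\epsilon}{2}-\epsilon\sigma_j\ell_j(\gamma).
\end{align*}
Thus $\sigma_j\ell_j(\gamma)>0$ for each of the $N$ active blocks. Any $N$ linear functionals on $\R^d$ realize at most $\sum_{k\le d}\binom Nk\le2^d(3/2)^N$ strict sign patterns \cite{cover}. The probability in \eqref{eq:elim} is therefore at most
\begin{align*}
2^d\,\mathbb E\big[(3/4)^N\big]=2^d(1-q/4)^{\lfloor T/L\rfloor}\le2^{d+1}e^{-c_1\epsilon T/(4L)},
\end{align*}
as required.
\end{proof}

Next, we treat hidden directions. For these, the growth of the state helps, through \eqref{eq:two}.

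\begin{lemma}[Hidden directions without a belt]\label{lem:nobelt}
Suppose that $\W$ has no belt. If $\bar\gamma\ne0$ is hidden for the system $\bar\Theta$, then $(\bar\Theta,\bar\gamma)$ is eliminated.
\end{lemma}
\noindent\textit{Proof Sketch.}
Along loops, $\bar\gamma(u_0)y_0$ is a summable linear filter of the past and future noise. Its coefficient at time $0$ dominates all the others. If this coefficient were singular and nonzero, its resolvent would produce a belt. Its invertibility forces the system to expand in all directions along all input sequences, and forces $\bar\gamma(u)$ to be invertible for some $u\in\Us$. Both properties survive perturbation, and they make \eqref{eq:two} exponentially unlikely. The full proof is in Section~\ref{app:nobelt}.

\begin{lemma}[Hidden directions for a general noise set]\label{lem:slow}
Let $n\ge2$, and fix $\Theta_\star$ and $x_0$.
\begin{enumerate}
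\item[(a)] If $h<\log2$, then no nonzero direction is hidden.
\item[(b)] Suppose that there are finitely many invariant subspaces, or that $\lfloor n/2\rfloor\chi_1<\log2$. Then almost surely there is a subspace $\mathcal L$ of directions, containing no nonzero hidden direction, such that for every nonempty compact set $\mathcal K$ disjoint from $\mathcal L$,
\begin{align}
\frac1T\min_{\gamma\in\mathcal K}\max_{t<T}|\gamma z_t|\to\infty.\label{eq:fast}
\end{align}
\end{enumerate}
\end{lemma}
\noindent\textit{Proof Sketch.}
The same domination property makes a certain volume double at every step. So the modes seen by a hidden direction have Lyapunov exponents that sum to at least $\log2$. The subspace $\mathcal L$ consists of directions that see only subexponential growth along the observed trajectory. A rank argument shows that at most $\lfloor n/2\rfloor$ of these modes can be involved for a direction in $\mathcal L$. If the invariant subspaces are finite in number, none can. The full proof is in Section~\ref{app:slow}.

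\medskip
We can now state the main result.

\begin{theorem}[Identification without stability]\label{thm:main}
Fix $n$, $m$, and input and noise laws satisfying Assumptions~\ref{ass:input} and~\ref{ass:noise}. The following are equivalent.
\begin{enumerate}
\item[(i)] The set $\W$ has no belt.
\item[(ii)] For every $R>0$ there are $c,C>0$ such that
\begin{align}
\Prob\big(\diam(\ST)>\epsilon\big)\le Ce^{-c\epsilon T}\label{eq:main}
\end{align}
for all systems with $\|\Theta_\star\|_F\le R$, all $x_0$, all $\epsilon\in(0,1]$ and all $T\ge1$.
\item[(iii)] For every $\Theta_\star$ and every $x_0$, $\diam(\ST)\to0$ in probability.
\end{enumerate}
In particular, if $\W$ is strictly convex, then $T\ge(c\epsilon)^{-1}\log(C/\eta)$ samples give $\diam(\ST)\le\epsilon$ with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Assume (i). By Lemmas~\ref{lem:exposed} and~\ref{lem:nobelt}, every pair in the compact set $\{\|\bar\Theta\|_F\le R\}\times\{\|\bar\gamma\|_F=1\}$ is eliminated. Finitely many of the corresponding neighborhoods cover this set. A union bound and \eqref{eq:ray} give (ii). Clearly (ii) implies (iii).

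It remains to show that a belt rules out (iii). We use the forward-looking form of an explosive trajectory, which also underlies the inconsistency of least squares \cite{phillips}. Let $P$ and $b$ satisfy \eqref{eq:belt}, and put $Q=I-P$ and $\lambda=2+2/b$. Take $A=\lambda I$, $B_i=0$, and $x_0=Px_0$ with $|x_0|=1$. Then
\begin{align}
x_t=\lambda^t\xi-\lambda^{-1}(w_t+\delta_t),\qquad \xi:=x_0+\sum_{k\ge0}\lambda^{-k-1}w_k,\qquad \delta_t:=\sum_{k\ge1}\lambda^{-k}w_{t+k}.\label{eq:forward}
\end{align}
Both $|\xi-x_0|$ and $|\delta_t|$ are at most $1/(\lambda-1)$. Choose $\ell$ with $\ell^\top\xi=1$ and $|\ell|_*=1/|\xi|$, and set $S=I-(\xi-x_0)\ell^\top$. Then $QS\xi=Qx_0=0$ and $\|S-I\|\le1/(\lambda-2)=b/2$. The candidate $\hat A=A-\lambda QS$, $\hat B_i=0$, has residuals
\begin{align*}
x_{t+1}-\hat Ax_t=w_t-QS(w_t+\delta_t)=Pw_t-Q\big[(S-I)w_t+S\delta_t\big].
\end{align*}
The bracket has norm at most $2/(\lambda-2)=b$, so every residual lies in $\W$ by \eqref{eq:belt}. Also $\|\hat A-A\|\ge\lambda\|Q\|/2\ge2$. Hence $\diam(\ST)$ stays above a positive constant, for all $T$ and all noise realizations.
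\end{proof}

When there is a belt, as for the box, only exceptional systems can fail.

\begin{theorem}[Sample complexity for every noise set]\label{thm:any}
Let $n\ge2$, and let Assumptions~\ref{ass:input} and~\ref{ass:noise} hold.
\begin{enumerate}
\item[(a)] If $h<\log2$, then \eqref{eq:main} holds for all $x_0$, $\epsilon\in(0,1]$ and $T\ge1$, with constants that may depend on $\Theta_\star$.
\item[(b)] Suppose that there are finitely many invariant subspaces, or that $\lfloor n/2\rfloor\chi_1<\log2$. Then for every $x_0$ and $\eta\in(0,1)$ there is a finite $C_\eta$, which may depend on $\Theta_\star$ and $x_0$, such that
\[
\Prob\big(\diam(\ST)>\epsilon\big)\le\eta\qquad\text{for all }\epsilon\in(0,1]\text{ and }T\ge C_\eta/\epsilon.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:jensen}, the systems of \cite{yi} have $h=0$ and fall under (a). The first condition in (b) holds whenever $A$ has distinct eigenvalues, whatever their size and whatever the $B_i$. It therefore holds outside a proper algebraic subset. The second condition holds whenever $\rho(\tilde A)<4^{1/\lfloor n/2\rfloor}$.

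\begin{proof}
In case (a), every unit direction is exposed by Lemma~\ref{lem:slow}. The claim follows from Lemma~\ref{lem:exposed}, compactness and \eqref{eq:ray}.

In case (b), cover the exposed unit directions by countably many of the open balls given by Lemma~\ref{lem:exposed} with $\bar\Theta=\Theta_\star$. Denote their constants by $c_j,C_j$. Let $\mathcal K_N$ be the unit sphere with the first $N$ balls removed, and define the increasing events
\[
\mathcal E_N:=\Big\{\max_{t<T}|\gamma z_t|>4T\ \text{ for all }\gamma\in\mathcal K_N\text{ and all }T\ge N\Big\}.
\]
Almost surely, the unit sphere of $\mathcal L$ is a compact set of exposed directions, so some $\mathcal K_N$ is disjoint from $\mathcal L$. By \eqref{eq:fast}, $\Prob(\mathcal E_N)\to1$. Fix $N$ with $\Prob(\mathcal E_N^c)\le\eta/2$, and let $\epsilon T\ge N$. On $\mathcal E_N$, the direction in \eqref{eq:ray} is not in $\mathcal K_N$, because \eqref{eq:two} gives $|\gamma z_t|\le4/\epsilon\le4T$. Therefore
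\[
\Prob\big(\diam(\ST)>\epsilon\big)\le\frac\eta2+\sum\nolimits_{j\le N}C_je^{-c_j\epsilon T/2}.
\]
This is at most $\eta$ once $\epsilon T$ exceeds a constant $C_\eta$.
\end{proof}

\section{Examples}\label{sec:examples}
We test the sharpness of the results on systems that can be solved exactly. The first family shows that the threshold in Theorem~\ref{thm:any}(b) is exact for the noise set of \cite{yi}.

\begin{theorem}[Sharpness of the threshold]\label{thm:sharp}
Let $n\ge2$ and $\W=[-1,1]^n$. For every $\varrho>4^{1/\lfloor n/2\rfloor}$, there are a system with $\rho(\tilde A)=e^{2\chi_1}=\varrho$, an initial state and a constant $c>0$ such that $\diam(\ST)\ge c$ for all $T$ and all noise realizations.
\end{theorem}

\begin{proof}
Put $p=\lfloor n/2\rfloor$ and $\mu=\varrho^{p/2}>2$. Define $F\in\R^{p\times p}$ by $Fe_j=\kappa e_{j+1}$ for $j<p$ and $Fe_p=\mu\kappa^{1-p}e_1$. Then $F^p=\mu I$, and $e_1^\top F^{-k}=\kappa^{-k}e_{k+1}^\top$ for $0\le k<p$. Since $\mu>2$, we can fix $\kappa$ so large that
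\[
\theta:=\sum_{k\ge1}\|e_1^\top F^{-k}\|_1=\frac{\mu}{\mu-1}\sum_{k=0}^{p-1}\kappa^{-k}-1<1 .
\]
Take $B_i=0$ and $A=F\oplus F$, with an additional zero block if $n$ is odd. Then $\rho(\tilde A)=e^{2\chi_1}=\mu^{2/p}=\varrho$.

Denote the two blocks of a vector by one and two primes. Start from $x_0'=0$ and $x_0''=He_1$, and set
\[
\xi'=\sum\nolimits_{k\ge0}F^{-k-1}w_k',\qquad \xi''=He_1+\sum\nolimits_{k\ge0}F^{-k-1}w_k''.
\]
Both series are bounded uniformly in the noise, and $e_1,Fe_1,\dots,F^{p-1}e_1$ is a basis. So for large $H$ there is a polynomial $S$ in $F$ with $S\xi''=\xi'$ and $\|S\|_\infty=\mathcal O(1/H)$, uniformly in the noise. As $S$ commutes with $F$,
\[
F(x_t'-Sx_t'')=-\sum\nolimits_{k\ge0}F^{-k}(w'_{t+k}-Sw''_{t+k}).
\]
Subtract $e_1^\top F[I,-S]$ from the first $2p$ entries of the first row of $A$. This change has norm at least $\mu\kappa^{1-p}$. It affects only the first coordinate of the residual, which becomes
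\[
e_1^\top Sw_t''-\sum\nolimits_{k\ge1}e_1^\top F^{-k}(w'_{t+k}-Sw''_{t+k}).
\]
Its absolute value is at most $\|S\|_\infty+\theta(1+\|S\|_\infty)$, which is below $1$ for large $H$.
\end{proof}

The dependence on $\epsilon$ and $\eta$ in Theorem~\ref{thm:main} is optimal, by a two-point argument as in \cite{zeng}. Take uniform noise, $x_0=0$ and $B_i=0$, and compare $A=0$ with $A=\epsilon I$. The two likelihoods agree on the event $\{\max_{t\le T}|x_t|\le1-\epsilon\}$, which has probability $(1-\epsilon)^{nT}$. For one of the two systems, any estimator therefore errs by at least $\epsilon/2$ with probability at least $(1-\epsilon)^{nT}/2$.

Finally, the sample complexity in Theorem~\ref{thm:main} cannot be polynomial in $n$ and $R$. Take $n\ge2$, uniform noise on the Euclidean unit ball, $A=5I$, $B_i=0$ and $x_0=e_1$. In the notation of \eqref{eq:forward}, let $P$ be the orthogonal projection onto $\R\xi$. The candidate $\hat A=5P$ has residual $Pw_t-(I-P)\delta_t$, which leaves the ball only if $|(I-P)w_t|<1/4$. Since $|\xi-e_1|\le1/4$, this forces $w_t$ to lie within $1/2$ of the line $\R e_1$, an event of probability at most $n2^{1-n}$. Hence $\diam(\ST)\ge5$ with probability at least $1/2$ for all $T\le2^{n-2}/n$.

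\section{Conclusion}
We characterized the symmetric convex noise sets for which SME identifies every bilinear system from one trajectory. For these sets, which include all ellipsoids, it attains the optimal $\mathcal O(\log(1/\eta)/\epsilon)$ sample complexity with no stability assumption. For the box, generic systems need no stability either, and the worst-case threshold on $\rho(\tilde A)$ is $4^{1/\lfloor n/2\rfloor}$ rather than $1$. We have not settled the behavior exactly at this threshold, the case of asymmetric noise sets, or the case of inputs chosen by feedback.

\section{Appendix}

\subsection{Lemma~\ref{lem:green}: Representation of hidden directions}
Extend the inputs to an i.i.d.\ sequence $(u_k)_{k\in\mathbb Z}$. For a finitely supported sequence $y=(y_k)_{k\in\mathbb Z}$ in $\R^n$, put $(Dy)_k:=y_{k+1}-M_ky_k$. Call an input sequence in $\Us^{\mathbb Z}$ \emph{typical} if, for every invariant subspace $V$ and every summable sequence $(g_k)_{k\in\mathbb Z}$,
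\begin{align*}
g_{k-1}-M_k^\top g_k\in V^\perp\ \text{ for all }k\quad\Longrightarrow\quad g_k\in V^\perp\ \text{ for all }k.
\end{align*}
This property is invariant under time shifts.

\begin{lemma}[Representation of hidden directions]\label{lem:green}
Almost every input sequence is typical. For typical inputs and hidden $\gamma$, there is a unique summable sequence of matrices $G_k$ with $\gamma(u_0)y_0=\sum_kG_k(Dy)_k$ for all finitely supported $y$. It has the following properties.
\begin{enumerate}
\item[(a)] $G_{k-1}=G_kM_k$ for $k\ne0$, and $G_{-1}-G_0M_0=\gamma(u_0)$.
\item[(b)] $\sum_{k\ne0}|G_k^\top\nu(w)|_*\le\nu(w)^\top G_0w$ for every smooth $w$ with $|w|=1$.
\item[(c)] If $\gamma(u_0)\ne0$ and $\W$ has no belt, then $G_0$ is invertible.
\end{enumerate}
\end{lemma}

The boundedness and resolvent steps below adapt standard arguments for dissipative operators \cite{lumer}.

\begin{proof}
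\emph{Typical inputs.} Let $H$ be the space of square-summable solutions of $g_{k-1}=M_k^\top g_k$. A solution that vanishes at time $k$ vanishes at all earlier times. So on any finite-dimensional subspace of $H$, evaluation at a large enough time is injective, and $\dim H\le n$. Let $\pi_k\ge0$ be the trace of the $k$th diagonal block of the orthogonal projection onto $H$. The sequence $\pi_k$ is stationary and $\sum_k\pi_k=\dim H\le n$. Hence $\mathbb E\pi_0=0$, and $H=\{0\}$ almost surely.

Fix a maximal chain of invariant subspaces $\{0\}=F_0\subset\dots\subset F_l=\R^n$. Almost surely, the same conclusion holds for the system induced on each quotient $F_j/F_{j-1}$. Suppose that $V$ and $g$ violate typicality. Let $j$ be the least index such that some $g_k$, viewed as a functional, does not vanish on $V\cap F_j$. Then $g$ induces a nonzero summable solution for $(V\cap F_j)/(V\cap F_{j-1})$. This quotient embeds as a nonzero invariant subspace of $F_j/F_{j-1}$. By maximality it is all of $F_j/F_{j-1}$, a contradiction.

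\emph{Existence and uniqueness.} Let $c_0$ be the space of sequences tending to zero at $\pm\infty$, with norm $\sup_k|f_k|$. A summable $g$ annihilates the range of $D$ exactly when $g_{k-1}=M_k^\top g_k$ for all $k$. By typicality with $V=\R^n$ and the Hahn--Banach theorem, the range of $D$ is dense in $c_0$. This gives uniqueness.

The map $D$ is injective, as one sees from the first nonzero entry of $y$. So $K(Dy):=\gamma(u_0)y_0$ defines a linear map on its range. If $f=Dy$ and $|f_0|>\sup_{k\ne0}|f_k|$, then
\begin{align}
|f_0+sKf|\ge|f_0|\qquad\text{for all }s\ge0.\label{eq:accretive}
\end{align}
Indeed, $y$ is a loop and $\gamma$ is hidden. For smooth $f_0$ this gives $\nu(f_0)^\top Kf\ge0$, and \eqref{eq:accretive} follows by applying $\nu(f_0)$. The general case follows by perturbing $y_1$.

Suppose that $K$ is unbounded. Then there are $f^j\to0$ in the range of $D$ with $|Kf^j|\to\infty$ and $Kf^j/|Kf^j|\to e$, where $|e|=1$. Choose $f$ in the range within $1/4$ of the sequence that equals $-e$ at time $0$ and vanishes elsewhere. Apply \eqref{eq:accretive} to $f+f^j$ with $s=1/|Kf^j|$. In the limit, $1/4\ge|f_0+e|\ge|f_0|\ge3/4$, which is false. So $K$ extends to a bounded map on $c_0$, and $Kf=\sum_kG_kf_k$ with $G_k$ summable. By continuity, \eqref{eq:accretive} holds for all $f\in c_0$ with $|f_0|=\sup_k|f_k|$.

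\emph{Properties (a) and (b).} Comparing the coefficients of $y_k$ gives (a). For (b), take $f_0=w$ and differentiate \eqref{eq:accretive} at $s=0$. This gives $\nu(w)^\top G_0w+\sum_{k\ne0}\nu(w)^\top G_kf_k\ge0$ for every finitely supported choice of $f_k\in\W$. Now minimize over the $f_k$.

\emph{Property (c).} If $G_0=0$, then $G_{-1}=0$ by (b), because the gradients span $\R^n$. Then $\gamma(u_0)=0$ by (a). So $G_0\ne0$. Put $b=1/(1+\|M_1\|)$. For $|x|\ge1$ and $|e|\le b$, apply \eqref{eq:accretive} with $f_0=x$, $f_1=M_1e$ and all other entries zero. Since $G_1M_1=G_0$,
\begin{align}
|x+sG_0(x+e)|\ge|x|.\label{eq:resolvent}
\end{align}
Taking $e=0$ shows that $R_s:=(I+sG_0)^{-1}$ exists and $\|R_s\|\le1$. For $w\in\W$ and $|e|\le b$, the vector $x=R_sw-(I-R_s)e$ satisfies $x+sG_0(x+e)=w$. By \eqref{eq:resolvent}, $|x|\le1$. Thus $R_s\W+b(I-R_s)\W\subseteq\W$.

Any limit point $P$ of $R_s$ as $s\to\infty$ therefore satisfies \eqref{eq:belt}. We have $G_0P=0$, because $G_0R_s=(I-R_s)/s$. Also $P$ is the identity on $\ker G_0$. So $P$ is a projection onto $\ker G_0$, and $P\ne I$. As there is no belt, $P=0$ and $G_0$ is invertible.
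\end{proof}

\subsection{Lemma~\ref{lem:nobelt}: Hidden directions without a belt}\label{app:nobelt}
\begin{proof}[Proof of Lemma~\ref{lem:nobelt}]
We first work with the system $\bar\Theta$, and write $\Psi_k:=M_k\cdots M_1$ with $\Psi_0=I$. The event $\{\bar\gamma(u_0)\ne0\}$ has positive probability by Assumption~\ref{ass:input}. On it, almost surely, $G_0$ is invertible and $G_0=G_k\Psi_k$ for $k\ge1$. Hence all $\Psi_k$ are invertible and $\sum_k\|\Psi_k^{-1}\|<\infty$. This conclusion involves only $u_1,u_2,\dots$, so by independence it holds almost surely. In particular, $M_0$ is almost surely invertible too.

For finitely supported $y$, solving the recursion backward gives $y_0=-M_0^{-1}\sum_{k\ge0}\Psi_k^{-1}(Dy)_k$. By the uniqueness in Lemma~\ref{lem:green},
\[
G_k=-\bar\gamma(u_0)M(u_0)^{-1}\Psi_k^{-1}\qquad(k\ge0).
\]
By Fubini's theorem, we can fix $\bar u\in\Us$ with $\bar\gamma(\bar u)\ne0$ such that all of the above holds for $u_0=\bar u$ and almost all other inputs. Then $G_0$ is a fixed invertible matrix, so $\bar\gamma(\bar u)$ is invertible. Apply Lemma~\ref{lem:green}(b) to $n$ smooth unit vectors with linearly independent gradients. This gives a deterministic $C_0$ with
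\[
\sum\nolimits_{k\ge1}\|\Psi_k^{-1}\|\le C_0\qquad\text{almost surely}.
\]

The minimal gain $\underline\sigma(X):=\min_{|y|=1}|Xy|$ is continuous and supermultiplicative. With $L=\lceil3C_0\rceil$, we have almost surely
\[
\underline\sigma(M_1)\ge1/C_0,\qquad\max_{1\le k\le L}\underline\sigma(\Psi_k)\ge3.
\]
These conditions are closed, so they hold on all of the compact set $\Us^L$. For all $\Theta_\star$ near $\bar\Theta$, they hold with $1/(2C_0)$ and $2$ on the right. Cut a product into successive pieces of length at most $L$ and gain at least $2$, leaving a remainder shorter than $L$. This gives $b_1>0$ such that, for all these systems and all inputs in $\Us$,
\[
\underline\sigma(\Phi_{t,s})\ge b_12^{(t-s)/L}\qquad(t\ge s).
\]
There are also $b_2>0$ and a neighborhood $U$ of $\bar u$ with $\underline\sigma(\gamma(u))\ge b_2$ for all $u\in U$ and all $\gamma$ near $\bar\gamma$.

We may assume $\epsilon T\ge1$, since otherwise \eqref{eq:elim} holds for $C\ge e^c$. Except with probability exponentially small in $T$, there are a marked time $s\le T/3$ and a time $t\in[2T/3,T)$ with $u_t\in U$. Take the first such times. By \eqref{eq:two}, the event in \eqref{eq:elim} forces $|x_t|\le2/(b_2\epsilon)\le2T/b_2$. Condition on the inputs, the marks and all noises except $w_s$. Then $x_t$ equals $\Phi_{t,s+1}w_s$ plus a constant. So the uniform vector $w_s$ must lie in a fixed set of diameter $\mathcal O(T2^{-T/(3L)})$. This also has exponentially small probability, uniformly in $\Theta_\star$ and $x_0$. As $\epsilon\le1$, \eqref{eq:elim} follows.
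\end{proof}

\subsection{Lemma~\ref{lem:slow}: Hidden directions for a general noise set}\label{app:slow}
Let $Y$ be the space of sequences $(g_k)_{k\in\mathbb Z}$ such that
\[
g_{k-1}=M_k^\top g_k\ \text{ for all }k,\qquad\|g\|_{(j)}:=\sum\nolimits_{k\ge j}|g_k|_*<\infty\ \text{ for all }j.
\]
If $g\in Y$ and $g_j=0$, then $g$ vanishes before $j$ and is summable. So for typical inputs, each evaluation $g\mapsto g_j$ is injective on $Y$, and each $\|\cdot\|_{(j)}$ is a norm on $Y$.

Almost surely, all $g\in Y$ decay exponentially as $k\to\infty$. To see this, let $\theta_{j,L}\le1$ be the supremum of $\|g\|_{(j+L)}$ over $\|g\|_{(j)}\le1$. Since $Y$ is finite-dimensional, $\theta_{0,L}\to0$ as $L\to\infty$. Fix $L$ with $\Prob(\theta_{0,L}\le1/2)>0$. By the ergodic theorem, a positive fraction of the factors in $\prod_{i<k}\theta_{iL,L}$ are at most $1/2$, which proves the claim.

For $v\in\R^n$, let $\Alg^\top v:=\{X^\top v:X\in\Alg\}$. This is the orthogonal complement of an invariant subspace. Define
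\[
Y_v:=\{g\in Y:\ g_k\in\Alg^\top v\text{ for all }k\}.
\]

\subsubsection{A hidden direction requires one bit of expansion}
We claim that almost surely, for every hidden $\gamma\ne0$, there are $\bar u\in\Us$ and a vector $v$ in the range of $\gamma(\bar u)^\top$ such that
\begin{align}
q:=\dim Y_v\ge1\qquad\text{and}\qquad\chi_1+\dots+\chi_q\ge\log2.\label{eq:bit}
\end{align}
This proves part (a). The argument is a volume count of the kind used in data-rate theorems \cite{nair}.

By Fubini's theorem and Assumption~\ref{ass:input}, there are $m+1$ affinely independent points of $\Us$ with the following property. Almost surely, the inputs remain typical when any single $u_j$ is replaced by one of these points. We work on this event. Given a hidden $\gamma\ne0$, choose one of the points, $\bar u$, and a smooth unit vector $w$ with $v:=\gamma(\bar u)^\top\nu(w)\ne0$.

Fix $j$. Apply Lemma~\ref{lem:green} with time $j$ in the role of time $0$ and with $u_j$ replaced by $\bar u$, and put $g_k=G_k^\top\nu(w)$. By property (a), $g_{k-1}-M_k^\top g_k$ equals $v$ for $k=j$ and $0$ otherwise. Typicality then gives $g_k\in\Alg^\top v$ for all $k$. By property (b), $w^\top g_j\ge\sum_{k\ne j}|g_k|_*$. Moreover $g_j\ne0$, since otherwise $g=0$ and $v=0$. Keep the entries with $k\ge j$ and extend them backward using the original inputs. We obtain a nonzero $g^j\in Y_v$ with
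\begin{align}
w^\top g^j_j\ge\|g^j\|_{(j+1)}.\label{eq:dom}
\end{align}

Let $N_j\subset Y_v^*$ be the unit ball of the norm dual to $\|\cdot\|_{(j)}$, and let $\phi_j(g):=w^\top g_j$. Since $\|g\|_{(j)}=|g_j|_*+\|g\|_{(j+1)}$, both translates $N_{j+1}\pm\phi_j$ lie in $N_j$. By \eqref{eq:dom}, evaluation at $g^j$ is nonnegative on one translate and nonpositive on the other. So they overlap in a null set, and $\vol(N_j)\ge2\vol(N_{j+1})$. Hence $\vol(N_t)\le2^{-t}\vol(N_0)$.

Give $Y_v$ the Euclidean norm $\|g_0\|_2$, and let $E_tg:=g_t$. Write $\Delta_q(X)$ for the product of the $q$ largest singular values of $X$, which is submultiplicative. Since $N_t\supseteq E_t^\top\W$, we have $\vol(N_t)\ge c\,\Delta_q(E_t)$ with $c>0$ independent of $t$. Since $E_0=\Phi_{t+1,1}^\top E_t$ is an isometry, $\Delta_q(\Phi_{t+1,1})\Delta_q(E_t)\ge1$. Therefore $\Delta_q(\Phi_{t+1,1})\ge c\,2^t/\vol(N_0)$, which gives \eqref{eq:bit}.

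\subsubsection{Construction of the subspace $\mathcal L$}
Consider the tensor product of the parameter space with $\R^n\times\R$. Let a \emph{letter} $(u,w)\in\Us\times\W$ act on it by
\[
\gamma\otimes(x,\alpha)\mapsto\gamma\otimes(M(u)x+\alpha w,\alpha),
\]
and let it produce the output $\gamma(u)x$. Both maps extend linearly. The tensors that produce only zero outputs along every finite word of letters form a subspace preserved by all letters. Let $\mathcal H$ be the quotient by this subspace, and let $s_t(\gamma)\in\mathcal H$ be the class of $\gamma\otimes(x_t,1)$. Then $s_t(\gamma)$ evolves under bounded i.i.d.\ linear maps, and its output is $\gamma z_t$. Define $\mathcal L$ as the set of $\gamma$ for which $s_0(\gamma)$ lies in the slow subspace of these maps.

Let $\mathcal K$ be nonempty, compact and disjoint from $\mathcal L$. Choose $\beta>0$ below all positive Lyapunov exponents on $\mathcal H$. Let $\Pi_t$ be the orthogonal projection onto the right singular vectors of the $t$-step product whose singular values exceed $e^{\beta t}$. By the multiplicative ergodic theorem, $\Pi_t$ converges to the orthogonal projection whose kernel is the slow subspace. Hence there is $c>0$ such that, for all large $t$,
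\begin{align}
\|s_t(\gamma)\|_2\ge e^{\beta t}\|\Pi_ts_0(\gamma)\|_2\ge ce^{\beta t}\qquad\text{for all }\gamma\in\mathcal K.\label{eq:lifted}
\end{align}

To pass from states to outputs, we use a word that determines the final state, as in \cite{sontag}. For a word $\omega$, let $O_\omega$ map an initial state in $\mathcal H$ to its list of outputs. Choose $\omega$ so that $O_\omega$ has the largest rank among words of all lengths. A word of largest rank sends $\ker O_\omega$ to $0$. Otherwise some continuation would produce a nonzero output and increase the rank. All words in a small compact neighborhood of $\omega$ also have the largest rank, and their least nonzero singular values are bounded below. So there is a constant $C$ such that, with $L$ the length of $\omega$,
\[
\|s_{t+L}(\gamma)\|_2\le C\max_{t\le k<t+L}|\gamma z_k|\qquad\text{for all }\gamma
\]
whenever the letters at times $t,\dots,t+L-1$ form a word in this neighborhood. The neighborhood has positive probability. By the Borel--Cantelli lemma, almost surely such a word occurs within $[T/2,T)$ for all large $T$. Together with \eqref{eq:lifted}, this proves \eqref{eq:fast}.

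Now define the random subspace
\[
\mathcal V:=\{v\in\R^n:\ v^\top Xx_t\text{ is subexponential for every }X\in\Alg\}.
\]
It satisfies $\Alg^\top v\subseteq\mathcal V$ for all $v\in\mathcal V$. If $\gamma\in\mathcal L$, then $s_t(\gamma)$ is subexponential. So is the output $\gamma(u)M(u^k)\cdots M(u^1)x_t$ that it produces under any fixed word with zero noises. The products $M(u^k)\cdots M(u^1)$, $k\ge0$, span $\Alg$. Hence
\begin{align}
\operatorname{range}\gamma(u)^\top\subseteq\mathcal V\qquad\text{for all }\gamma\in\mathcal L\text{ and }u\in\Us.\label{eq:range}
\end{align}

\subsubsection{No nonzero direction in $\mathcal L$ is hidden}
By \eqref{eq:bit} and \eqref{eq:range}, a nonzero hidden direction in $\mathcal L$ gives a vector $v\in\mathcal V$ with $Y_v\ne\{0\}$ and $\chi_1\dim Y_v\ge\log2$. It therefore suffices to prove that almost surely, for all $v\in\mathcal V$:
\begin{enumerate}
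\item[(I)] $Y_v=\{0\}$ if there are finitely many invariant subspaces;
\item[(II)] $\dim Y_v\le\lfloor n/2\rfloor$ in all cases.
\end{enumerate}
Let $\tau-1$ be the first marked time. Condition on the inputs, the marks and all noises except $w_{\tau-1}$. Then $x_\tau$ has a density.

For (I), let $v\in\mathcal V$ and $g\in Y_v$. The vectors $g_k$ lie in $\mathcal V$ and decay exponentially, so $g_k^\top x_{k+1}\to0$. Summing the identity $g_k^\top x_{k+1}=g_{k-1}^\top x_k+g_k^\top w_k$ gives
\[
g_{\tau-1}^\top x_\tau=-\sum\nolimits_{k\ge\tau}g_k^\top w_k .
\]
If $g\ne0$, then $g_{\tau-1}\ne0$, and this confines $x_\tau$ to an affine hyperplane. As $v$ ranges over $\R^n$ there are only finitely many spaces $Y_v$, and they depend only on the inputs. Choosing one nonzero $g$ in each nonzero space proves (I).

For (II), and for $\hat x=(x,\alpha)\in\R^n\times\R$, let $x_t(\hat x)$ solve $x_{t+1}=M_tx_t+\alpha w_t$ for $t\ge\tau$, starting from $x$ at time $\tau$. Fix a basis $(X_i)$ of $\Alg$. Let $\Lambda(v,\hat x)$ be the class of the vector sequence $t\mapsto(v^\top X_ix_t(\hat x))_i$ modulo subexponential sequences. The map $\Lambda$ is bilinear, so its values span a finite-dimensional space. It does not depend on $w_{\tau-1}$.

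Let $r$ be the largest rank of $\Lambda(\cdot,\hat x)$ over all $\hat x$. This rank is attained off the zero set of a nonzero homogeneous polynomial. So it is attained almost surely at $\hat x_\star=(x_\tau,1)$. The kernel of $\Lambda(\cdot,\hat x_\star)$ is $\mathcal V$, and hence $\dim\mathcal V=n-r$. For $v\in\mathcal V$, the injective map $g\mapsto g_{\tau-1}$ sends $Y_v$ into $\mathcal V$. Thus
\[
\dim Y_v\le n-r.
\]

For a second bound we use a familiar fact about matrix spaces of bounded rank \cite{flanders}. Choose $v_1,\dots,v_r$ such that the $\Lambda(v_i,\hat x_\star)$ are linearly independent. For $v\in\mathcal V$ and any $\hat x$, the element $\Lambda(v,\hat x)$ lies in their span. Otherwise, for small $\delta\ne0$, the elements $\Lambda(v_i,\hat x_\star+\delta\hat x)$ and $\Lambda(v,\hat x_\star+\delta\hat x)/\delta=\Lambda(v,\hat x)$ would be linearly independent, contradicting the choice of $r$.

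It follows that $Z:=\{x:\Lambda(v,(x,0))=0\}$ has codimension at most $r$. For $x\in Z$, the component of $\Phi_{t,\tau}x$ in $\Alg^\top v$ is subexponential. So for $g\in Y_v$,
\[
g_{\tau-1}^\top x=g_{t-1}^\top\Phi_{t,\tau}x\to0 .
\]
Hence $g_{\tau-1}\in Z^\perp$ and $\dim Y_v\le r$. The two bounds give $\dim Y_v\le\min\{r,n-r\}\le\lfloor n/2\rfloor$. This proves (II) and completes the proof of Lemma~\ref{lem:slow}.\qed

\begin{thebibliography}{99}
\bibitem{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Conference on Learning Theory}, 2018.

\bibitem{faradonbeh} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``Finite time identification in unstable linear systems,'' \emph{Automatica}, vol.~96, 2018.

\bibitem{sarkar} T.~Sarkar and A.~Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{International Conference on Machine Learning}, 2019.

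\bibitem{phillips} P.~C.~B. Phillips and T.~Magdalinos, ``Inconsistent VAR regression with common explosive roots,'' \emph{Econometric Theory}, vol.~29, 2013.

\bibitem{braendle} F.~Br\"andle, N.~Chatzikiriakos, A.~Iannelli, and F.~Allg\"ower, ``Beyond bounded noise: Stochastic set-membership estimation for nonlinear systems,'' arXiv:2604.00561, 2026.

\bibitem{bai} E.-W. Bai, H.~Cho, and R.~Tempo, ``Convergence properties of the membership set,'' \emph{Automatica}, vol.~34, 1998.

\bibitem{li} Y.~Li, J.~Yu, L.~Conger, T.~Kargin, and A.~Wierman, ``Learning the uncertainty sets for control dynamics via set membership: A non-asymptotic analysis,'' arXiv:2309.14648, 2023.

\bibitem{zeng} X.~Zeng, J.~Yu, and N.~Ozay, ``System identification under bounded noise: Optimal rates beyond least squares,'' arXiv:2503.16817, 2025.

\bibitem{xu} H.~Xu and Y.~Li, ``On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets,'' arXiv:2406.00574, 2024.

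\bibitem{musavi} N.~Musavi, Z.~Guo, G.~E. Dullerud, and Y.~Li, ``Finite sample identification of analytic nonlinear systems,'' arXiv:2608.29908, 2026.

\bibitem{hespanhol} P.~Hespanhol and A.~Aswani, ``Statistical consistency of set-membership estimator for linear systems,'' arXiv:1903.07552, 2019.

\bibitem{yi} H.~Yi, C.~Lu, and J.~Yu, ``Achieving $\widetilde{\mathcal O}(1/\epsilon)$ sample complexity for bilinear systems identification under bounded noises,'' arXiv:2603.20819, 2026.

\bibitem{sattar} Y.~Sattar, S.~Oymak, and N.~Ozay, ``Finite sample identification of bilinear dynamical systems,'' arXiv:2208.13915, 2022.

\bibitem{rockafellar} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{ruelle} D.~Ruelle, ``Ergodic theory of differentiable dynamical systems,'' \emph{Publications Math\'ematiques de l'IH\'ES}, vol.~50, 1979.

\bibitem{wendel} J.~G. Wendel, ``A problem in geometric probability,'' \emph{Mathematica Scandinavica}, vol.~11, 1962.

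\bibitem{cover} T.~M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Transactions on Electronic Computers}, vol.~14, 1965.

\bibitem{csaji} B.~Cs. Cs\'aji, M.~C. Campi, and E.~Weyer, ``Sign-perturbed sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models,'' \emph{IEEE Transactions on Signal Processing}, vol.~63, 2015.

\bibitem{lumer} G.~Lumer and R.~S. Phillips, ``Dissipative operators in a Banach space,'' \emph{Pacific Journal of Mathematics}, vol.~11, 1961.

\bibitem{nair} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM Journal on Control and Optimization}, vol.~43, 2004.

\bibitem{sontag} E.~D. Sontag, ``On the observability of polynomial systems, I: Finite-time problems,'' \emph{SIAM Journal on Control and Optimization}, vol.~17, 1979.

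\bibitem{flanders} H.~Flanders, ``On spaces of linear transformations with bounded rank,'' \emph{Journal of the London Mathematical Society}, vol.~37, 1962.
\end{thebibliography}

\end{document}
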